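\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\fA}{\mathfrak{A}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Riesz Basis Property of Infinite Dimensional Coupled Systems without Gap Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a necessary and sufficient condition for the modal expansion of a coupled system which makes no assumption on the spacing of the eigenvalues. The uncoupled generator is assumed to be normal, with compact resolvent and spectrum on finitely many rays. The coupling changes its resolvent by an operator of finite rank, or more generally obeys a trace norm bound. We prove that the coupled generator has a localized Riesz basis with parentheses if and only if it is quasi-dissipative in an equivalent inner product and passes a resolvent test at a sparse set of points. Such a basis implies the spectrum-determined growth condition. Both conditions hold automatically for $C_0$-groups. We also prove that an admissible cascade with a finite dimensional channel always has such a basis, wherever the eigenvalues lie, if its two subsystems have compact resolvents and Riesz bases of eigenvectors. The trace norm cannot be replaced by any Schatten $p$-norm with $p>1$.
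\end{abstract}

\section{Introduction and definitions}

Stabilizing a partial differential equation by means of an observer typically produces a cascade
\begin{align}\label{couple}
\left\{\begin{array}{l}
\dot x(t)=\mathcal{A}x(t)+BCy(t),\\
\dot y(t)=\mathbf{A}y(t),
\end{array}\right.
\end{align}
in which $\mathcal A$ and $\mathbf A$ are generators on Hilbert spaces $\mathcal X$ and $\mathbf X$, and the unbounded coupling passes through a Hilbert space $U$. Mei \cite{Mei} showed that, for admissible $B$ and $C$, system (\ref{couple}) defines a $C_0$-semigroup which inherits exponential stability from its two parts. Versions for strong and polynomial stability are given in \cite{FP}. Mei's theorem replaces two older techniques: the construction of a Riesz basis of generalized eigenvectors \cite{GuoXu,GWY}, and the construction of an inner product in which the closed loop is dissipative \cite{Krstic}. It does not recover the modal expansion that the first technique provides, and it does not apply when the subsystems act on each other in both directions.

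In concrete problems, Riesz bases are usually derived from asymptotic formulas for eigenvalues and eigenfunctions, one system at a time; see \cite{GuoWang,ZZ} and, recently, \cite{LPT}. The standard general theorems restrict the spacing of the eigenvalues. The theorems of Katsnelson and Markus--Matsaev and their successors \cite{Markus,Wyss,Shkalikov,MS} balance the size of the perturbation against gaps in the spectrum. The theorems for groups in \cite{XuYung,Zwart} assume that the eigenvalues form finitely many uniformly separated sequences, and they assume completeness. For first order port-Hamiltonian systems, the basis property is equivalent to generation of a group \cite{JKZ}. Results of another kind need no gaps. These are the criteria obtained from the Sz.-Nagy--Foia\c{s} model \cite{Nikolski}, and the resolvent tests of Benamara--Nikolski \cite{BN} and Kupin \cite{Kupin}, which are the closest predecessors of our work. Those tests concern contractions that are finite rank or trace class perturbations of unitary operators. This leaves out parabolic components, as well as feedback that is not dissipative in the given norm.

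Our aim is a criterion that covers these cases and ignores the spacing of the eigenvalues. In Section 2 we consider generators that are close, in trace norm, to a normal operator with spectrum on finitely many rays. For these, Theorem \ref{main} shows that a localized Riesz basis exists exactly when a dissipative inner product exists and a weak resolvent test is passed. For well-posed feedback with finitely many channels, admissibility supplies the inner product (Corollary \ref{cor}). Thus the three techniques compared in \cite{Mei} are parts of one statement. For the cascade (\ref{couple}) with diagonalizable subsystems and $\dim U<\infty$, neither the rays nor the test are needed (Theorem \ref{cascade}).

Several ingredients have earlier sources. The use of a determinant to pass from resolvent bounds to a Carleson condition follows \cite{BN}, and our trace assumption is modelled on the one in \cite{Kupin}. Cutting the spectrum along curves near which a spectral measure has little mass is used in \cite{PY}. The comparison with a more strongly damped operator in Lemma \ref{circle} is in the spirit of Naboko \cite{Naboko}. The functions (\ref{jones}) are a variant of those of Jones \cite{Jones}.

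We use the notions of admissible operator, well-posed linear system and admissible feedback as in \cite{TW,Weiss}. Hilbert spaces are complex, $R(z,A)=(z-A)^{-1}$, and $\|\cdot\|_1$ is the trace norm.

\begin{definition}\label{def}
Let $\fA$ generate a $C_0$-semigroup on a Hilbert space $X$ and have compact resolvent. For a bounded set $S\subset\mathbb C$, let $E(S)$ be the Riesz projection associated with $S\cap\sigma(\fA)$.

(i) $\fA$ has a Riesz basis with parentheses if $\sigma(\fA)$ can be partitioned into nonempty finite sets $\sigma_j$ such that $x=\sum_jE(\sigma_j)x$, with unconditional convergence, for all $x\in X$. The parentheses are bounded if the ranks of the $E(\sigma_j)$ are bounded.

(ii) $\fA$ has a localized Riesz basis if, for every $\eta>0$, there are such a partition, points $w_j\in\mathbb C$ and a constant $K$ with
\begin{align}\label{loc}
\|(\fA-w_j)^nE(\sigma_j)\|\le Kr_j^n,\qquad r_j=\eta(1+|\re w_j|),
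\end{align}
for all $j$ and all $n\ge0$.
\end{definition}

In case (i), $\|x\|^2$ is comparable to $\sum_j\|E(\sigma_j)x\|^2$. Property (i) alone does not imply that the growth bound equals the spectral bound, because it allows Jordan blocks of increasing size. Property (ii) does, and every Riesz basis with bounded parentheses can be localized (Lemma \ref{basic}).

\section{Main Results}

We compare the coupled generator $\fA$ with an uncoupled generator $A$ under the following assumption.

\medskip
\noindent\textbf{(H)} {\it $A$ is normal and has compact resolvent, and $\sigma(A)$ lies on finitely many rays from the origin in the closed left half-plane. The operator $\fA$ generates a $C_0$-semigroup on the same space, and
$$\Delta(z)=R(z,\fA)-R(z,A)$$
satisfies $\|\Delta(z)\|_1\le M/\re z$ whenever $\re z$ is sufficiently large.}
\medskip

The rank of $\Delta(z)$ does not depend on $z$; see (\ref{transfer}) below. If it is finite, the trace bound follows from the Hille--Yosida estimates. For $\re z<0$ we write
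$$d(z)=|\re z|,\qquad z^*=-\bar z,\qquad \DD(z,\eta)=\{\zeta:|\zeta-z|<\eta\,d(z)\}.$$

\begin{theorem}\label{main}
Assume (H). Then $\fA$ has a localized Riesz basis if and only if both of the following hold.
\begin{itemize}
\item[(I)] For some $\omega\in\mathbb R$, $\fA-\omega$ is dissipative in an equivalent inner product.
\item[(II)] For every $\eta\in(0,1)$ there are $K,R>0$ such that every disc $\DD(w,\eta)$ with $\re w\le-R$ contains a point $z\in\rho(\fA)$ with $\|R(z,\fA)\|\le K/d(w)$.
\end{itemize}
In that case the growth bound of $e^{t\fA}$ equals $\sup\re\sigma(\fA)$. If $A$ is skew-adjoint and the number of its eigenvalues in a segment of length one, counted with multiplicity, is bounded, then (I) and (II) together are also equivalent to the existence of a Riesz basis with bounded parentheses.
\end{theorem}

Subtracting the same large constant from $A$ and $\fA$ does not affect (I), (II) or Definition \ref{def}. In the proofs we therefore assume that
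\begin{align}\label{normal}
\|e^{t\fA}\|\le Me^{-t},\qquad \|\Delta(z)\|_1\le M/\re z\quad(\re z>0),\qquad \sigma(A)\subset\Lambda,
\end{align}
where $\Lambda\subset\{\re z\le-a\}$ is a finite union of rays from a point $-a\le-1$. If (I) is assumed, we take $\omega=0$. The letters $K,c$ denote positive constants that may change from line to line. They may depend on $\eta$, but never on the position of a disc.

We shall repeatedly pass from discs to disjoint cells. Suppose that each of the discs $D_1,D_2,\dots$ meets a bounded number of the others, and that
\begin{align}\label{calc}
\|f(\fA)E(D_j)\|\le K\sup_{D_j}|f|
\end{align}
for all $f$ holomorphic near $\overline{D_j}$. Put $\Omega_j=D_j\setminus\bigcup_{i<j}D_i$. Then $E(\Omega_j)$ is the product of $E(D_j)$ and a bounded number of factors $I-E(D_i)$. So (\ref{calc}) also holds with $E(\Omega_j)$ in place of $E(D_j)$. This gives the estimate in (\ref{loc}), with $w_j$ and $r_j$ the centre and radius of $D_j$. Cells without eigenvalues are omitted.

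\begin{lemma}\label{basic}
Let $\fA$ be any generator with compact resolvent.

(a) If $\fA$ has a localized Riesz basis, then (I) holds, the growth bound equals the spectral bound, and for each $c>0$ there is $K$ such that
\begin{align}\label{star}
\dist(z,\sigma(\fA))\ge c(1+|\re z|)\ \Longrightarrow\ \|R(z,\fA)\|\le \frac{K}{1+|\re z|}.
\end{align}

(b) If $\fA$ has a Riesz basis with bounded parentheses, then it has a localized Riesz basis.
\end{lemma}
\begin{proof}
Write $X_j=E(\sigma_j)X$.

(a) By (\ref{loc}), $\sigma_j$ lies within distance $r_j$ of $w_j$. For $\eta=1/16$ this gives $\re w_j+2r_j\le0$, since $\re\sigma(\fA)\le-1$. On $X_j$ put
$$|x|^2=\sum_{n\ge0}(2r_j)^{-2n}\|(\fA-w_j)^nx\|^2.$$
These norms are uniformly equivalent to $\|\cdot\|$, and $|(\fA-w_j)x|\le2r_j|x|$. Hence $\fA$ is dissipative for the norm $(\sum_j|E(\sigma_j)x|^2)^{1/2}$.

Now let $z$ be as in (\ref{star}). Then
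$$c(1+|\re z|)\le|z-w_j|+r_j,\qquad r_j\le\eta(1+|\re z|+|z-w_j|).$$
If $\eta$ is small in terms of $c$, it follows that $r_j\le|z-w_j|/2$ and $|z-w_j|\ge\frac23c(1+|\re z|)$ for all $j$. The Neumann series on each $X_j$ gives (\ref{star}). The assertion on the growth bound follows from (\ref{star}) and the Gearhart--Pr\"uss theorem \cite{Pruss}.

(b) Suppose $\dim X_j\le N$, and let $S=\fA|_{X_j}$. For $\re z<0$ define
\begin{align}\label{blaschke}
b_z(\lambda)=\frac{\lambda-z}{z^*-\lambda},\qquad\text{so that}\qquad b_z(S)=2d(z)R(z^*,S)-I.
\end{align}
The matrices $b_z(S)$ are uniformly bounded. If $\dist(z,\sigma_j)\ge c\,d(z)$, their eigenvalues have modulus at least $c/(2+c)$. Cramer's rule then gives
$$\|R(z,S)\|=\|b_z(S)^{-1}R(z^*,S)\|\le K/d(z).$$
Let $\eta\le1/4$. About each $\lambda\in\sigma_j$ choose a circle with radius in $[\eta d(\lambda),2\eta d(\lambda)]$ whose distance from $\sigma_j$ is at least $\eta d(\lambda)/(2N+2)$. Cauchy's formula gives (\ref{calc}) for $S$ and these discs. The resulting cells split $X_j$ into at most $N$ parts, with uniform bounds.
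\end{proof}

We say that a set has \emph{content at most $\varepsilon$} if it is covered by discs whose radii have sum at most $\varepsilon$. A point $z$ is \emph{$L$-regular} for a positive measure $\mu$ if $\mu\{\zeta:|\zeta-z|\le s\}\le Ls$ for all $s>0$. The next lemma collects classical facts.

\begin{lemma}\label{function}
(a) If $\mu$ is finite, the points that are not $L$-regular form a set of content at most $5\mu(\mathbb C)/L$.

(b) If every point of a circle $\gamma$ is $L$-regular for $\mu$, then the operator with kernel $1/(z-\lambda)$ maps $L^2(\mu)$ to $L^2(\gamma)$, with norm at most an absolute constant times $\sqrt L$.

(c) Given $c,\varepsilon>0$, there is $c'>0$ with the following property. If $f$ is holomorphic in the unit disc, $|f|\le1$ and $|f(0)|\ge c$, then $|f|\ge c'$ outside a set of content at most $\varepsilon$.
\end{lemma}
\begin{proof}
Part (a) is Vitali's covering lemma. Part (b) is the dual form of Carleson's embedding theorem \cite{Garnett} for the interior and the exterior of $\gamma$.

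For (c), let $\alpha$ run through the zeros of $f$ and write
$$\log\frac1{|f(z)|}=\sum_\alpha\log\Big|\frac{1-\bar\alpha z}{z-\alpha}\Big|+\int_{|\zeta|=1}\frac{1-|z|^2}{|1-\bar\zeta z|^2}\,d\mu_0(\zeta),\qquad \mu_0\ge0.$$
The measure $\mu=\mu_0+\sum_\alpha(1-|\alpha|)\delta_\alpha$ has mass at most $\log(1/c)$. Let $z$ be $L$-regular for $\mu$. Then $1-|\alpha|\le L|z-\alpha|$, and so $|1-\bar\alpha z|\le(1+2L)|z-\alpha|$. Each term of the sum is at most $(1-|\alpha|)(1-|z|^2)/|z-\alpha|^2$. Therefore
$$\log\frac1{|f(z)|}\le(1+2L)^2\int\frac{1-|z|^2}{|1-\bar\zeta z|^2}\,d\mu(\zeta)\le KL(1+2L)^2,$$
where we used $|1-\bar\zeta z|\ge\max\{|z-\zeta|,1-|z|\}$. Now apply (a).
\end{proof}

A scalar kernel that is bounded between $L^2$ spaces acts with the same norm on Hilbert space valued functions. So if $\mu=\sum_n\|v_n\|^2\delta_{\lambda_n}$ for vectors $v_n$, part (b) gives
\begin{align}\label{vector}
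\int_\gamma\Big\|\sum_n\frac{x_nv_n}{z-\lambda_n}\Big\|^2|dz|\le KL\sum_n|x_n|^2 .
\end{align}
The same holds with $\overline{z-\lambda_n}$ in the denominators.

We also need perturbation determinants \cite[Chapter IV]{GK}. Fix $z_0\in\rho(A)\cap\rho(\fA)$ and put
$$T_A(z)=I-(z-z_0)R(z,A)=\big(I+(z-z_0)R(z_0,A)\big)^{-1}.$$
Define $T_\fA(z)$ in the same way, and let $F(z)=(z-z_0)\Delta(z_0)T_A(z)$. The resolvent identity gives
\begin{align}\label{transfer}
\Delta(z)=T_\fA(z)\Delta(z_0)T_A(z),\qquad T_\fA(z)=T_A(z)(I+F(z))^{-1}.
\end{align}
The function $\det(I+F(z))$ is holomorphic on $\rho(A)$ and vanishes there exactly at the eigenvalues of $\fA$. Its logarithmic derivative is $\operatorname{tr}\Delta(z)$. Hence there is one function $\delta$, independent of $z_0$, such that
\begin{align}\label{det}
\det(I+F(z))=\frac{\delta(z)}{\delta(z_0)},\qquad
\Big|\frac{\delta(z)}{\delta(z_0)}\Big|\le\exp\big(|z-z_0|\,\|\Delta(z_0)\|_1\|T_A(z)\|\big).
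\end{align}
For any trace class $F$ we have $\|(I+F)^{-1}\|\le e^{\|F\|_1}/|\det(I+F)|$. If $I+F$ is a contraction, then $|\det(I+F)|\le1$ and $\|(I+F)^{-1}\|\le1/|\det(I+F)|$.

\begin{lemma}\label{points}
Assume (H).

(a) Let the segment $[z_0,w]$ have length at most $K_0r$ and distance at least $r$ from $\sigma(A)$. Suppose $\|\Delta(z_0)\|_1\le K_0/r$. Then $\|R(z,\fA)\|\le K/r$ for some $z$ with $|z-w|<r/2$, where $K$ depends only on $K_0$.

(b) If (II) holds, then for each $\eta\in(0,1)$ there is $K$ such that every disc $\DD(w,\eta)$ with $\re w\le-1/4$ contains a point $z\in\rho(A)\cap\rho(\fA)$ with $\|\Delta(z)\|_1\le K/d(w)$.

(c) Let $0<\rho\le1/4$. Let $Y$ be a finite dimensional invariant subspace of $\fA$ such that $\|f(\fA)|_Y\|\le K_0\sup_{\DD(w,\rho)}|f|$ for all $f$ holomorphic in the left half-plane. Then $\dim Y$ exceeds the number of eigenvalues of $A$ in $\DD(w,4\rho)$ by at most a constant depending on $K_0,\rho,M$.
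\end{lemma}
\begin{proof}
(a) In the $r/2$-neighbourhood of the segment, $\|F(z)\|_1$ is bounded, and $\det(I+F(z_0))=1$. The three circles theorem, applied along a chain of discs, gives a point $z$ with $|z-w|<r/2$ and $|\det(I+F(z))|\ge c$. Now use (\ref{transfer}).

(b) Every disc contains a disc of comparable radius whose double misses $\Lambda$. By (\ref{transfer}) with $z_0=z^*$, it is therefore enough to extend (II) to $-R\le\re w\le-1/4$. For bounded $\im w$ this follows from the discreteness of $\sigma(\fA)$.

For large $|\im w|$, the part of $\Lambda$ within a fixed distance of $w$ lies on the line $\re z=-a$. Choose $w'\in\DD(w,\eta/2)$ at distance at least $r=\eta/10$ from this line. If $w'$ is to the right of the line, put $z_0=1+i\im w$. If it is to the left, let $z_0$ be a point given by (II) in $\DD(-R'+i\im w,1/2)$, with $R'$ large and fixed. In both cases $\|\Delta(z_0)\|_1\le K$, and (a) applies to $[z_0,w']$.

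(c) Take $b=b_w$ from (\ref{blaschke}). We have $|b|\le 2\rho/3$ on $\DD(w,\rho)$ and $|b|\ge4\rho/3$ outside $\DD(w,4\rho)$. Fix $n\ge1$ with $K_02^{-n}\le1/2$. Let $Y_0$ consist of the vectors in $Y$ orthogonal to the eigenvectors of $A$ with eigenvalues in $\DD(w,4\rho)$. Then
$$\|(b(\fA)^n-b(A)^n)y\|\ge\tfrac12(4\rho/3)^n\|y\|,\qquad y\in Y_0 .$$
By (\ref{normal}), $\|b(\fA)^n-b(A)^n\|_1\le2Mn(1+2M)^{n-1}$. This bounds $\dim Y_0$.
\end{proof}

The following lemma replaces the gap condition. Its circles may pass arbitrarily close to eigenvalues.

\begin{lemma}\label{circle}
Assume (H) and (II). For every sufficiently small $\eta>0$ there is $K$ with the following property. Each $w$ with $\re w\le-1/2$ is the centre of a circle $\gamma$, of radius between $\eta d(w)$ and $2\eta d(w)$, which avoids $\sigma(A)\cup\sigma(\fA)$ and satisfies
\begin{align}\label{key}
\int_\gamma|\langle\Delta(z)x,y\rangle|\,|dz|\le K\|x\|\|y\|,\qquad x,y\in X.
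\end{align}
\end{lemma}
\begin{proof}
Take $\eta\le1/16$ so small that $\DD(w,8\eta)$ meets at most one ray of $\Lambda$ when $|w|$ is large. For bounded $w$ only finitely many eigenvalues matter, and we keep $\gamma$ at a fixed distance from them. So let $|w|$ be large.

Inequality (\ref{key}) is unchanged if the same affine map is applied to $z$, $A$ and $\fA$. We may thus turn $\DD(w,\eta)$ into the unit disc, and assume that the eigenvalues of $A$ in $|z|<8$ lie on a horizontal line $\ell$. Let $P$ be the orthogonal projection onto the span of the corresponding eigenvectors. By Lemma \ref{points}(b), every disc of a given radius inside $|z|<8$ contains a point where $\|\Delta\|_1$ is bounded in terms of that radius.

\emph{Step 1: factorization.} Choose $z_0$ with $|z_0|<1$, $\dist(z_0,\ell)\ge1/4$ and $\|\Delta(z_0)\|_1\le K$. Put $W=(|\Delta(z_0)|+|\Delta(z_0)^*|)^{1/2}$. This operator has bounded Hilbert--Schmidt norm, and the polar decomposition gives $\Delta(z_0)=WJW$ with $\|J\|\le1$. By (\ref{transfer}),
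\begin{align}\label{factor}
\Delta(z)=T_A(z)W\,\Phi(z)^{-1}J\,WT_A(z),\qquad \Phi(z)=I+(z-z_0)JWT_A(z)W,
\end{align}
and $\det\Phi(z)=\delta(z)/\delta(z_0)$. We split
$$\Phi(z)=\Phi_0(z)-(z-z_0)^2JH(z),\qquad H(z)=WPR(z,A)W .$$
Here $\Phi_0-I$ is holomorphic and bounded in trace norm in $|z|<7$, and $\Phi_0(z_0)=I$.

By Jensen's formula, $\det\Phi_0$ has at most $n_0$ zeros in $|z|<6$, with $n_0\ge1$ independent of $w$. Fix $\rho=1/(40n_0)$. Dividing out these zeros and using Harnack's inequality, we obtain $\|\Phi_0(z)^{-1}\|\le K$ at all points of $|z|\le5$ that are at distance at least $\rho$ from the zeros. At those points
$$\Phi=\Phi_0(I+NH),\qquad N(z)=-(z-z_0)^2\Phi_0(z)^{-1}J,\qquad \|N(z)\|\le\kappa,$$
with $\kappa>0$ independent of $w$.

\emph{Step 2: a bound for $\Phi^{-1}$ up to the line $\ell$.} Take a square grid of mesh $\rho$ that has $\ell$ as one of its lines, and consider the closed squares $S$ that meet $|z|\le2$. Discard $S$ if the concentric square $3S$ comes within $\rho$ of a zero of $\det\Phi_0$. The discarded squares have total content at most $4n_0\rho=1/10$.

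Let $S$ be one of the other squares. We assume that it lies above $\ell$; otherwise replace $i$ by $-i$ and $\im$ by $-\im$ below. Let $S'$ be the part of the interior of $3S$ strictly above $\ell$. On $S'$ we have $\im\langle Hx,x\rangle\le0$. Put $N_1=N+2i\kappa$ and $y=(I+N_1H)x$. Then
$$\im\langle y,Hx\rangle\ge\kappa\|Hx\|^2 .$$
It follows that $\kappa\|Hx\|\le\|y\|$ and $\|x\|\le4\|y\|$. Since $H$ is compact, $I+N_1H$ is invertible, and its inverse has norm at most $4$. Moreover,
\begin{align*}
\|y\|^2-\|(I+NH)x\|^2
&=-4\kappa\im\langle Hx,x\rangle+4\kappa\re\langle NHx,iHx\rangle+4\kappa^2\|Hx\|^2\\
&\ge0 .
\end{align*}
So $\Theta=(I+NH)(I+N_1H)^{-1}$ is a holomorphic family of contractions on $S'$, with $\Theta-I$ of trace class. Consequently
\begin{align}\label{theta}
|\det\Theta|\le1,\qquad \|\Phi^{-1}\|\le K/|\det\Theta|\qquad\text{on }S'.
\end{align}

Choose $z_1$ within $\rho/4$ of the centre of $S$ with $\|\Delta(z_1)\|_1\le K$. By (\ref{det}) with base point $z_1$, we have $|\delta(z_0)/\delta(z_1)|\le K$. Also $\|H(z_1)\|_1\le K$. Hence
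$$|\det\Theta(z_1)|=\frac{|\delta(z_1)/\delta(z_0)|}{|\det\Phi_0(z_1)|\,|\det(I+N_1H)(z_1)|}\ge c .$$
The rectangle $S'$ has one of two shapes, and $S$ stays away from its corners. A conformal map of $S'$ onto the unit disc that sends $z_1$ to $0$ is therefore uniformly bi-Lipschitz on $S\cap S'$. By Lemma \ref{function}(c) and (\ref{theta}), $\Phi^{-1}$ is uniformly bounded on $S\cap S'$ outside a set of any prescribed positive content. The number of squares is bounded. We conclude that $\|\Phi^{-1}\|\le K$ on $\{|z|\le2\}\setminus\ell$, outside a set of content at most $2/10$.

\emph{Step 3: choice of the circle.} Let $(e_n)$ be an orthonormal basis of $PX$ with $Ae_n=\lambda_ne_n$. The measure $\mu=\sum_n\|We_n\|^2\delta_{\lambda_n}$ has bounded mass. For a fixed large $L$, the points that are not $L$-regular for $\mu$ have content at most $1/10$. The radii in $(1,2)$ for which the circle about $0$ meets one of the exceptional sets therefore have measure at most $6/10$. Choose another radius, such that the circle $\gamma$ also avoids both spectra.

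On $\gamma$ we have $\|\Phi^{-1}\|\le K$ almost everywhere. Inequality (\ref{vector}) and the boundedness of $(I-P)R(z,A)$ on $\gamma$ give
$$\int_\gamma\|WT_A(z)x\|^2|dz|\le K\|x\|^2,\qquad \int_\gamma\|WT_A(z)^*y\|^2|dz|\le K\|y\|^2 .$$
Now (\ref{key}) follows from (\ref{factor}) and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By (H), $\fA$ has compact resolvent. In Steps 1--4 we assume (I) and (II), and fix $\eta\le1/16$ as in Lemma \ref{circle}.

\emph{Step 1: the cells.} Choose a maximal set $\{w_j\}\subset\sigma(\fA)$ for which the discs $\DD(w_j,\eta/4)$ are disjoint, and put $d_j=d(w_j)$. The discs $\DD(w_j,\eta)$ cover $\sigma(\fA)$. By comparison of areas, each disc $\DD(w_j,1/2)$ meets a bounded number of the others. Let $D_j$ be the disc about $w_j$ bounded by the circle of Lemma \ref{circle}. Then
$$f(\fA)E(D_j)=(f1_{D_j})(A)+\frac1{2\pi i}\int_{\partial D_j}f(z)\Delta(z)\,dz .$$
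So (\ref{calc}) holds, and it holds also for the projections $E_j=E(\Omega_j)$ of the cells. In particular, (\ref{loc}) holds with $2\eta$ in place of $\eta$.

\emph{Step 2: $\sum_jd_j\delta_{w_j}$ is a Carleson measure.} Fix $h\ge1$ and $y\in\mathbb R$, and consider the $w_j$ with $d_j\le h$ and $|\im w_j-y|\le h$. We must show that the sum of their $d_j$ is at most $Kh$. If $\dist(w_j,\Lambda)\le d_j/4$, then $\DD(w_j,1/2)$ contains a piece of $\Lambda$ of length at least $d_j/4$. By bounded overlap, these points contribute at most $Kh$.

The remaining $w_j$ are zeros of $\delta$. By (\ref{normal}) and (\ref{det}), there is a constant $K_1$ such that
$$u(z)=K_1-\log|\delta(z)/\delta(z^*)|$$
is nonnegative where $\re z<0$ and $\dist(z,\Lambda)>d(z)/16$. There $u$ is superharmonic, and $-\nabla^2u/2\pi$ counts the zeros of $\delta$. Suppose $d(z)\ge1/2$ and $\dist(z,\Lambda)\ge d(z)/8$. Lemma \ref{points}(b) and (\ref{det}) give a point $z_1\in\DD(z,1/100)$ with $u(z_1)\le K$. The mean value inequality on the disc of radius $d(z)/50$ about $z_1$ yields
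\begin{align}\label{mean}
\int_{\DD(z,1/100)}u\le Kd(z)^2 .
\end{align}

Let $Q=\{-2h\le\re z\le-1/2,\ |\im z-y|\le2h\}$ and $\Sigma=\partial Q\cup\Lambda$. Take a smooth function $0\le\chi\le1$ with $|\nabla\chi|\le K/d$ and $|\nabla^2\chi|\le K/d^2$, which is supported in $Q\cap\{\dist(\cdot,\Sigma)\ge d/8\}$ and equals $1$ on $Q\cap\{\dist(\cdot,\Sigma)\ge d/4\}$. Then $\chi=1$ at the remaining $w_j$. Since $d$ is linear, $\nabla^2(\chi d)$ is $O(1/d)$ and is supported in
$$Q'=Q\cap\{d/8\le\dist(\cdot,\Sigma)\le d/4\}.$$
Cover $Q'$ by discs $\DD(z_i,1/100)$ with $z_i\in Q'$ and with the $\DD(z_i,1/400)$ disjoint. The length argument used above, now applied to $\Sigma$, gives $\sum_id(z_i)\le Kh$. By (\ref{mean}), the remaining $w_j$ contribute at most
$$-\frac1{2\pi}\int u\,\nabla^2(\chi d)\le K\sum_id(z_i)\le Kh .$$

\emph{Step 3: unconditional convergence.} Take finitely many cells, and relabel them so that $d_1\le\dots\le d_m$. Define
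\begin{align}\label{jones}
k_j(z)=\frac{d_j}{w_j^*-z},\qquad g_j=k_j\exp\Big(-\sum_{i\le j}k_i\Big).
\end{align}
For $\re z\le0$ we have $|k_j|^2\le\re k_j$, and therefore
$$\sum_j|g_j|^2\le\sum_j(\re k_j)\exp\Big(-2\sum_{i\le j}\re k_i\Big)\le\int_0^\infty e^{-2s}ds=\frac12 .$$
For $z\in D_j$ we have $|k_j(z)|\ge2/5$, while Step 2 gives
$$\sum_{i\le j}\re k_i(z)\le3d_j\sum_i\frac{d_i}{|w_i^*-z|^2}\le K .$$
Thus $|g_j|\ge c$ on $D_j$, and $\|g_j^{-2}(\fA)E_j\|\le K$.

We now work in the inner product of (I). By Sz.-Nagy's dilation theorem, each $g_j(\fA)$ is the compression of $g_j(\widehat A)$ for one skew-adjoint operator $\widehat A$. Hence
$$\sum_j\|g_j(\fA)x\|^2\le\tfrac12\|x\|^2,\qquad \sum_j\|g_j(\fA)^*y\|^2\le\tfrac12\|y\|^2 .$$
Writing $E_j=g_j(\fA)\,[g_j^{-2}(\fA)E_j]\,g_j(\fA)$, we obtain
$$\sum_j|\langle E_jx,y\rangle|\le K\|x\|\|y\|,$$
with $K$ independent of the chosen cells. So all finite sums $\sum\pm E_j$ are uniformly bounded. Averaging over the signs gives $\sum_j\|E_jx\|^2\le K\|x\|^2$, and also $\|\sum_{j\in I}E_jx\|^2\le K\sum_{j\in I}\|E_jx\|^2$ for every finite set $I$. Therefore $\sum_jE_jx$ converges unconditionally.

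\emph{Step 4: completeness.} Put $x'=x-\sum_jE_jx$. Then $E_jx'=0$ for all $j$, so $R(z,\fA)x'$ extends to an entire function $v(z)$. Let $\re w\le-1/2$, and let $\gamma$ be the circle of Lemma \ref{circle}. We have
$$v(w)=\frac1{2\pi i}\int_\gamma\frac{R(z,A)x'}{z-w}\,dz+\frac1{2\pi i}\int_\gamma\frac{\Delta(z)x'}{z-w}\,dz .$$
The first term is $\varphi(A)x'$, where $\varphi(\lambda)=1/(w-\lambda)$ outside $\gamma$ and $\varphi=0$ inside. Together with (\ref{key}), this gives $\|v(w)\|\le K\|x'\|/d(w)$. For $\re w\ge-1/2$ we have $\|v(w)\|\le M\|x'\|/(1+\re w)$. By Liouville's theorem $v=0$, and so $x'=0$. Thus $\fA$ has a localized Riesz basis.

\emph{Step 5: necessity.} Suppose that $\fA$ has a localized Riesz basis. Lemma \ref{basic}(a) gives (I) and the growth bound. To prove (II), let $\re w\le-1$. After passing to a subdisc of comparable radius, we may assume that $\DD(w,\eta)$ misses $\Lambda$.

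Take a partition satisfying (\ref{loc}) with a parameter much smaller than $\eta$. Let $Y$ be the sum of the spaces $E(\sigma_j)X$ for which $\sigma_j$ meets $\DD(w,\eta/8)$. Taylor expansion about each $w_j$ shows that $Y$ satisfies the hypothesis of Lemma \ref{points}(c) with $\rho=\eta/4$. So $\DD(w,\eta/8)$ contains a bounded number of eigenvalues of $\fA$. Some point of $\DD(w,\eta/16)$ is then at distance at least $c\,d(w)$ from $\sigma(\fA)$, and (\ref{star}) gives (II).

\emph{Step 6: bounded parentheses.} Under the last hypothesis of the theorem, each disc $\DD(w,1/2)$ contains a bounded number of eigenvalues of $A$. Lemma \ref{points}(c) with $\rho=2\eta$ then bounds the ranks of the $E_j$. The converse follows from Lemma \ref{basic}(b) and Step 5.
\end{proof}

In the main applications, at least one of the two conditions is automatic.

\begin{corollary}\label{cor}
(a) If (H) holds and $\fA$ generates a $C_0$-group, then $\fA$ has a localized Riesz basis.

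(b) If (H) holds and $A$ is self-adjoint, then $\fA$ has a localized Riesz basis if and only if (I) holds.

(c) Let $A$ be as in (H), and let it be the generator of a well-posed system with input and output space $\mathbb C^m$. Let $G$ be the transfer function, continued meromorphically to $\mathbb C$. Suppose that the identity is an admissible feedback, and let $\fA$ be the closed-loop generator. Then $\fA$ has a localized Riesz basis if and only if, for every $\eta\in(0,1)$, there is $R>0$ with
\begin{align}\label{G}
\sup_{\re w\le-R}\ \inf_{z\in\DD(w,\eta)}\|(I-G(z))^{-1}\|<\infty .
\end{align}
\end{corollary}
\begin{proof}
(a) The Hille--Yosida estimate for $-\fA$ gives (II). With the normalization (\ref{normal}), $\int_0^\infty\|e^{t\fA}x\|^2dt$ is the square of an equivalent Hilbert norm, and it decreases along trajectories. This is (I).

(b) Given $\DD(w,\eta)$, put $r=\eta d(w)/2$ and choose $v=w\pm ir$ with $|\im v|\ge r$. Lemma \ref{points}(a) for the segment $[v^*,v]$ gives (II).

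(c) Let $B,C$ be the control and observation operators. By \cite{Weiss}, the closed loop is well-posed, its transfer function is $(I-G)^{-1}-I$, and
\begin{align}\label{fb}
\Delta(z)=R(z,A)B(I-G(z))^{-1}CR(z,A).
\end{align}
So (H) holds. To prove (I) we use a storage function. With the normalization (\ref{normal}), the formula
$$q(x)=\inf\Big\{\|x_1\|^2+\|v\|^2_{L^2(0,\infty)}:\ x=x_1+\int_0^\infty e^{sA}Bv(s)\,ds\Big\}$$
defines the square of an equivalent Hilbert norm. A closed-loop trajectory has the form $e^{t\fA}x=e^{tA}x+\int_0^te^{(t-s)A}Bu_x(s)ds$, where $u_x$ is the closed-loop output and $\|u_x\|_{L^2(0,\infty)}\le K\|x\|$. Since $e^{tA}$ is a contraction,
$$q(e^{t\fA}x)\le q(x)+\int_0^t\|u_x(s)\|^2ds .$$
Hence $q(x)+\|u_x\|^2_{L^2(0,\infty)}$ does not increase along trajectories.

It remains to compare (II) with (\ref{G}). In the right half-plane, $G$ is bounded, and $CR(z,A)$ and $R(z,A)B$ are $O((\re z)^{-1/2})$. For $\re z<0$ we have the resolvent identity and
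$$G(z)=G(z^*)+2d(z)\,CR(z,A)R(z^*,A)B .$$
So wherever $\|R(z,A)\|\le K/d(z)$, the function $G$ is bounded and $CR(z,A)$, $R(z,A)B$ are $O(d(z)^{-1/2})$. Applying (\ref{G}) on subdiscs away from $\Lambda$ and using (\ref{fb}), we obtain (II). The same observation for the closed-loop system shows that (II) implies (\ref{G}).
\end{proof}

We return to the cascade (\ref{couple}), where the eigenvalues may lie anywhere in a left half-plane.

\begin{theorem}\label{cascade}
Suppose that the generators $\mathcal A$ and $\mathbf A$ have compact resolvents and Riesz bases of eigenvectors, that $\dim U<\infty$, and that $B$ and $C$ are admissible for $e^{t\mathcal A}$ and $e^{t\mathbf A}$. Then the generator $\fA$ of (\ref{couple}) has a localized Riesz basis.
\end{theorem}
\begin{proof}
By \cite{Mei}, $\fA$ is a generator, and its resolvent is triangular with corner entry $R(z,\mathcal A)BCR(z,\mathbf A)$. After renorming and shifting, we have orthonormal bases with $\mathcal Ae_n=\lambda_ne_n$ and $\mathbf Af_k=\zeta_kf_k$, and all eigenvalues have real part at most $-1$. Write $Bu=\sum_n\langle u,b_n\rangle e_n$ and $c_k=Cf_k$, and put
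$$\mu=\sum_n\|b_n\|^2\delta_{\lambda_n}+\sum_k\|c_k\|^2\delta_{\zeta_k}.$$
For $\re z>0$ the operators $R(z,\mathcal A)B$ and $CR(z,\mathbf A)$ are $O((\re z)^{-1/2})$. Since $\dim U<\infty$, the same holds in Hilbert--Schmidt norm. That is, $\int|z-\lambda|^{-2}d\mu(\lambda)\le K/\re z$, and so $\mu$ is a Carleson measure.

Fix $\eta\le1/16$ and choose centres $w_j$ as in Step 1 of the proof of Theorem \ref{main}. Apply Lemma \ref{function}(a) to the restriction of $\mu$ to $\DD(w_j,1/2)$, and use the Carleson condition for the larger radii. This gives discs $D_j$ about $w_j$, with radii between $\eta d(w_j)$ and $2\eta d(w_j)$, whose boundaries avoid the spectrum and consist of $L$-regular points for $\mu$, with $L$ independent of $j$. By (\ref{vector}), estimate (\ref{calc}) holds.

Form the cells $\Omega_j$. Let $k(\zeta,\lambda)=1/(\zeta-\lambda)$ if $\zeta$ and $\lambda$ lie in different cells, and $k(\zeta,\lambda)=0$ otherwise. We claim that the kernel $k$ is bounded on $L^2(\mu)$.

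Call $\Omega_i$ and $\Omega_j$ neighbours if $\DD(w_i,1/2)$ meets $\DD(w_j,1/2)$. Two cells with $i<j$ are separated by $\partial D_i$. On such a pair,
$$k(\zeta,\lambda)=\pm\frac1{2\pi i}\int_{\partial D_i}\frac{dz}{(z-\zeta)(z-\lambda)},$$
and this kernel is uniformly bounded on $L^2(\mu)$ by Lemma \ref{function}(b). Each cell has a bounded number of neighbours, so the part of $k$ on neighbouring pairs is bounded.

Let $k_1$ be the rest of $k$, and put $s(\zeta,\lambda)=1/(\zeta^*-\lambda)$. This is a multiple of the reproducing kernel of the Hardy space of the left half-plane. By Carleson's theorem it is bounded on $L^2(\mu)$. Hence so is the positive kernel
$$\re s=\frac{d(\zeta)+d(\lambda)}{|\zeta^*-\lambda|^2}.$$
On equal or neighbouring cells, $k_1=0$ and $|s|\le K\re s$. On the other pairs, $|\zeta^*-\lambda|\le K|\zeta-\lambda|$, and so
$$|k_1-s|=\frac{2d(\zeta)}{|\zeta-\lambda|\,|\zeta^*-\lambda|}\le K\re s .$$
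Thus $|k_1-s|\le K\re s$ everywhere, which proves the claim.

It follows that the matrix $\langle Zf_k,e_n\rangle=k(\zeta_k,\lambda_n)\langle c_k,b_n\rangle$ defines a bounded operator $Z:\mathbf X\to\mathcal X$. Computing the residues of the resolvent entry by entry, we find
$$E(\Omega_j)=\begin{pmatrix}I&Z\\0&I\end{pmatrix}
\begin{pmatrix}1_{\Omega_j}(\mathcal A)&0\\0&1_{\Omega_j}(\mathbf A)\end{pmatrix}
\begin{pmatrix}I&-Z\\0&I\end{pmatrix}.$$
So the $E(\Omega_j)$ are simultaneously similar to orthogonal projections with sum $I$. Together with (\ref{calc}), this proves the theorem.
\end{proof}

\begin{remark}\label{rem}
{\rm Parentheses cannot be avoided. For the admissible cascade with $\lambda_n=in$, $\zeta_n=i(n+1/n)$ and $b_n=c_n=1$ ($n\ge2$), the projections onto single eigenvectors are unbounded.

Distributed terms are covered by Theorem \ref{main} when the eigenvalues of $A$ satisfy $\sum_n|z-\lambda_n|^{-2}=O(1/\re z)$ for large $\re z$, as they do for strings, beams and one dimensional heat equations. Indeed, $R(z,\fA)$ is then $O((\re z)^{-1/2})$ in Hilbert--Schmidt norm. So (H) passes from $\fA$ to $\fA+V$ for every bounded $V$, and so do (I) and (II).}
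\end{remark}

We finish with three applications and a counterexample. No eigenvalue is computed in the applications.

\begin{example}
{\rm The following system is treated in \cite[Example 2.5]{Mei}, with $c_0,c_1,c_2>0$:
\begin{align*}
\left\{\begin{array}{lll}
w_{tt}=w_{xx},& w_x(0,t)=c_2w_t(0,t)+v_x(0,t),& w_x(1,t)=-c_1w(1,t),\\
v_{t t}=v_{xx},& v(0,t)=0,& v_x(1,t)=-c_0v_t(1,t).
\end{array}\right.
\end{align*}
Let $A$ be the skew-adjoint operator obtained by removing the coupling and setting $c_0=c_2=0$. The range of $\Delta(z)$ consists of solutions of homogeneous ordinary differential equations, so (H) holds.

If $c_0\ne1$ and $c_2\ne1$, each damped string can be solved backwards in time. The triangular semigroup is then a group, and there is a Riesz basis with bounded parentheses. If $c_0=1$, then $v$ vanishes after finite time, so the generalized eigenvectors are not complete. The second string alone is then dissipative and has empty spectrum, which shows that (I) does not imply (II).}
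\end{example}

\begin{example}
{\rm Consider two systems, each with $m$ inputs and $m$ outputs, whose generators have compact resolvents. The first is well-posed, with a skew-adjoint generator $A_1$ and transfer function $G_1$. The second has generator $A_2=A_2^*\le0$, its operators $C_2$ and $B_2^*$ are bounded on $D((I-A_2)^{1/2})$, and $G_2(z)=C_2R(z,A_2)B_2$. It is therefore well-posed too. Connect the output of each system to the input of the other.

By the spectral theorem, $G_2(z)\to0$ as $z\to\infty$ in any sector $|\arg z|\le\theta<\pi$. The function $G_1$ is bounded for $|\re z|\ge1$. Hence the feedback is admissible, and (\ref{G}) holds with $z=w\pm i\eta d(w)/2$. By Corollary \ref{cor}(c), the coupled system has a localized Riesz basis and its growth bound is determined by its spectrum. The signs and sizes of the gains are arbitrary.

This applies to every finite network of strings and heat conducting rods in which velocities and temperatures are continuous at the vertices, and forces and heat fluxes balance there. The strings have constant coefficients and arbitrary lengths. With the velocities at the interface vertices as inputs and the forces as outputs, they form a well-posed system \cite[Chapter 13]{JZ}. The coefficients of the rods need only be measurable, bounded, and bounded away from zero, and $C_2=B_2^*$ is evaluation at the interface vertices. For the spectral analysis of a model with one string and one rod, see \cite{ZZ}.}
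\end{example}

\begin{example}
{\rm Let $\Omega\subset\mathbb R^n$ be a smooth bounded domain, and let $b_k\in L^2(\Omega)$ and $c_k\in L^2(\partial\Omega)$. Consider the non-collocated closed loop
$$w_{tt}=\nabla^2w+\sum_{k=1}^mb_k\int_{\partial\Omega}c_k\,\partial_\nu w\,dS,\qquad w|_{\partial\Omega}=0,$$
in $H^1_0(\Omega)\times L^2(\Omega)$. The normal derivative is admissible in both directions of time, and the control operator is bounded. So the closed loop generates a group \cite{TW}, and $\Delta(z)$ has rank at most $m$. Corollary \ref{cor}(a) gives a localized Riesz basis and the spectrum-determined growth condition. The number of eigenvalues of modulus at most $r$ grows like $r^n$, so for $n\ge2$ they are not a finite union of uniformly separated sequences.}
\end{example}

\begin{example}
{\rm On $\ell^2$ let $Ae_n=i(\log n)e_n$, $n\ge1$. Put $Ve_n=0$ for odd $n$, and
$$Ve_n=\frac{\log n}{n}(e_{n-1}+e_{n+1})\qquad\text{for even }n .$$
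Then $\fA=A+V$ generates a group. It is a cascade of two skew-adjoint operators through bounded $B$ and $C$. Since $V$ belongs to the Schatten class $S_p$ for every $p>1$, the bound in (H) holds in each of these norms.

Let $n$ be even and $k=n\pm1$, and suppose that a finite set $\sigma$ contains exactly one of $i\log n$ and $i\log k$. Then
$$|\langle E(\sigma)e_n,e_k\rangle|=\frac{\log n}{n|\log n-\log k|}\ge\frac{\log n}2 .$$
Every partition of the spectrum into finite sets separates infinitely many such pairs. Hence $\fA$ has no Riesz basis with parentheses. The trace norm in Theorem \ref{main} therefore cannot be replaced by the $S_p$ norm for any $p>1$, and the assumption $\dim U<\infty$ cannot be omitted from Theorem \ref{cascade}.}
\end{example}

\begin{thebibliography}{99}

\bibitem{BN} N.-E. Benamara and N. Nikolski, Resolvent tests for similarity to a normal operator, {\it Proc. London Math. Soc.}, 78 (1999), 585--626.

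\bibitem{FP} M. Fkirine and L. Paunonen, Dynamic stabilisation of boundary control systems, arXiv:2605.28189, 2026.

\bibitem{Garnett} J.B. Garnett, {\it Bounded Analytic Functions}, Academic Press, New York, 1981.

\bibitem{GK} I.C. Gohberg and M.G. Krein, {\it Introduction to the Theory of Linear Nonselfadjoint Operators}, Amer. Math. Soc., Providence, 1969.

\bibitem{GuoWang} B.Z. Guo and J.M. Wang, {\it Control of Wave and Beam PDEs: The Riesz Basis Approach}, Springer, Cham, 2019.

\bibitem{GWY} B.Z. Guo, J.M. Wang, and K.Y. Yang, Dynamic stabilization of an Euler--Bernoulli beam under boundary control and non-collocated observation, {\it Systems Control Lett.}, 57 (2008), 740--749.

\bibitem{GuoXu} B.Z. Guo and C.Z. Xu, The stabilization of a one-dimensional wave equation by boundary feedback with noncollocated observation, {\it IEEE Trans. Automat. Control}, 52 (2007), 371--377.

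\bibitem{JKZ} B. Jacob, J.T. Kaiser, and H. Zwart, Riesz bases of port-Hamiltonian systems, {\it SIAM J. Control Optim.}, 59 (2021), 4646--4665.

\bibitem{JZ} B. Jacob and H. Zwart, {\it Linear Port-Hamiltonian Systems on Infinite-dimensional Spaces}, Birkh\"auser, Basel, 2012.

\bibitem{Jones} P.W. Jones, $L^\infty$ estimates for the $\bar\partial$ problem in a half-plane, {\it Acta Math.}, 150 (1983), 137--152.

\bibitem{Krstic} M. Krstic, B.Z. Guo, A. Balogh, and A. Smyshlyaev, Output-feedback stabilization of an unstable wave equation, {\it Automatica}, 44 (2008), 63--74.

\bibitem{Kupin} S. Kupin, Linear resolvent growth test for similarity of a weak contraction to a normal operator, {\it Ark. Mat.}, 39 (2001), 95--119.

\bibitem{LPT} H. Lhachemi, C. Prieur, and E. Tr\'elat, Stabilization of a wave-heat cascade system, arXiv:2601.16610, 2026.

\bibitem{Markus} A.S. Markus, {\it Introduction to the Spectral Theory of Polynomial Operator Pencils}, Amer. Math. Soc., Providence, 1988.

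\bibitem{Mei} Z.-D. Mei, Exponential stability of a class of infinite dimensional coupled systems, arXiv preprint, November 2019.

\bibitem{MS} B. Mityagin and P. Siegl, Local form-subordination condition and Riesz basisness of root systems, {\it J. Anal. Math.}, 139 (2019), 83--119.

\bibitem{Naboko} S.N. Naboko, A functional model of perturbation theory and its applications to scattering theory, {\it Trudy Mat. Inst. Steklov}, 147 (1980), 86--114.

\bibitem{Nikolski} N.K. Nikol'ski\u{\i}, {\it Treatise on the Shift Operator}, Springer, Berlin, 1986.

\bibitem{Pruss} J. Pr\"uss, On the spectrum of $C_0$-semigroups, {\it Trans. Amer. Math. Soc.}, 284 (1984), 847--857.

\bibitem{PY} M. Putinar and D. Yakubovich, Spectral dissection of finite rank perturbations of normal operators, {\it J. Operator Theory}, 85 (2021), 45--78.

\bibitem{Shkalikov} A.A. Shkalikov, Perturbations of self-adjoint and normal operators with discrete spectrum, {\it Russian Math. Surveys}, 71 (2016), 907--964.

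\bibitem{TW} M. Tucsnak and G. Weiss, {\it Observation and Control for Operator Semigroups}, Birkh\"auser, Basel, 2009.

\bibitem{Weiss} G. Weiss, Regular linear systems with feedback, {\it Math. Control Signals Systems}, 7 (1994), 23--57.

\bibitem{Wyss} C. Wyss, Riesz bases for $p$-subordinate perturbations of normal operators, {\it J. Funct. Anal.}, 258 (2010), 208--240.

\bibitem{XuYung} G.Q. Xu and S.P. Yung, The expansion of a semigroup and a Riesz basis criterion, {\it J. Differential Equations}, 210 (2005), 1--24.

\bibitem{ZZ} X. Zhang and E. Zuazua, Polynomial decay and control of a 1-d hyperbolic-parabolic coupled system, {\it J. Differential Equations}, 204 (2004), 380--438.

\bibitem{Zwart} H. Zwart, Riesz basis for strongly continuous groups, {\it J. Differential Equations}, 249 (2010), 2397--2408.

\end{thebibliography}
\end{document}
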